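\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Local Relaxation Hierarchies for Lee--Yang Hamiltonians:\\ Convergence on Arbitrary Graphs and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally consistent reduced density matrices give a hierarchy of lower bounds on the ground state energy, each computable in polynomial time. For strongly interacting, non-commuting Hamiltonians on general graphs, little is known about the accuracy of a fixed level. We prove that the hierarchy converges on every weighted graph, at a rate independent of the system size, for Lee--Yang Hamiltonians: sums of couplings $-J(XX+aYY+cZZ)$ with $J>0$ and $|a|,|c|\le1$, fields $-JX$, and $Z$ fields of either sign. Up to on-site rotations, these include the ferromagnetic transverse-field Ising and XY models, and the Heisenberg antiferromagnet on bipartite graphs. Marginals on $t$ qubits give the energy to within $\mathcal O(\sqrt{\log\log t/\log t})$ times the total coupling. A constant level therefore estimates the values of the EPR and bipartite Quantum Max-Cut problems to any fixed relative accuracy. When the coupling per site is bounded, marginals on balls of radius $r$ have error $\mathcal O(\log r/r)$ per site, and the error is exponentially small in $r$ once any fixed uniform field $-b\sum_vX_v$, $b>0$, is added. Finally, we show that the condition on the couplings is sharp. For a single swap-symmetric two-qubit interaction without one-body terms, the hierarchy converges uniformly over positively weighted graphs if and only if the interaction is Lee--Yang up to a rotation.
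\end{abstract}

\section{Introduction}

The ground state energy $E_0$ of a local Hamiltonian is bounded from above by the energy of any trial state. A lower bound must exclude all states at once, and is usually obtained by enlarging the set over which one minimises. The simplest enlargement keeps a density matrix for each small cluster of sites and asks only that these agree where clusters overlap \cite{And51,KSDN24,FFS24,LRB26}. Growing the clusters gives a hierarchy of semidefinite programs.

The basic question about this hierarchy is whether a level that does not grow with the system gives the energy per site to a prescribed accuracy. On a lattice it does, for a geometric reason: one cuts the lattice into boxes and pays for their boundaries. On an expander, the boundary of a small set is comparable to its volume, and this argument gives nothing. For classical spins it is known that the interaction then decides the answer. The first level is exact on every graph for ferromagnets, and the cost functions with this property have been classified \cite{TZ16}. For antiferromagnets, no constant level is accurate \cite{FK07,CMM09}. The classical positive results round a relaxed solution to a spin configuration, and have no evident counterpart when the ground state is entangled.

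Lin, Rivera Cardoso and Bondesan \cite{LRB26} recently proved two guarantees in the quantum setting. The first level is exact for commuting Hamiltonians on trees, and the hierarchy of intervals converges exponentially for weakly interacting chains. They ask whether exponential convergence extends to strong interactions and higher dimensions. Both of their results restrict the geometry as well as the interaction, which raises a broader question: for which non-commuting interactions do local marginals determine the energy on \emph{every} graph?

\subsection{Contributions and related work}

We study the qubit Hamiltonians
\begin{equation}\label{eq:H}
H=-\sum_\alpha J_\alpha A_\alpha,\qquad J_\alpha>0,\qquad
A_\alpha\in\{X_uX_v+aY_uY_v+cZ_uZ_v:\ |a|,|c|\le1\}\cup\{X_v,\ Z_v,\ -Z_v\}.
\end{equation}
The real parameters $a,c$ may vary from term to term. We call these \emph{Lee--Yang Hamiltonians}, since their couplings satisfy the condition in the circle theorem of Asano, Suzuki and Fisher \cite{Asa70,SF71}. That theorem also allows $Y$ fields, which we exclude. We write $W=\sum_\alpha J_\alpha$.

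\paragraph{Convergence on every weighted graph.}
Theorem~\ref{thm:weighted} shows that marginals on $2^{\mathcal O(\epsilon^{-2}\log(1/\epsilon))}$ qubits give the ground state energy of \eqref{eq:H} to within $\epsilon W$. There is no assumption on the degrees, the weights, the geometry or the spectral gap. By comparison, the known rates of the sum-of-squares hierarchy for general Pauli Hamiltonians give a small error at levels proportional to the number of qubits \cite{ABRB26,KLM26}. Constant levels are known to suffice on dense graphs, where product states are nearly optimal \cite{BH16}.

Two cases have received particular attention: Quantum Max-Cut \cite{GP19} on bipartite graphs, and the EPR problem \cite{Kin23}. Work on their approximation bounds the optimum by monogamy inequalities, and the best ratio obtained in this way that we know of is $0.8395$ \cite{ALM25}. Corollary~\ref{cor:epr} shows that the ratio between the optimum and its relaxation tends to one, uniformly over weighted graphs. Our result concerns the value of the relaxation. Unlike those algorithms, it does not output a state.

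\paragraph{Exponential convergence at any coupling strength.}
Theorem~\ref{thm:balls} concerns the smaller relaxation whose clusters are balls of radius $r$. For Lee--Yang Hamiltonians with bounded coupling per site, in a uniform $X$ field of any positive strength, its error per site decays exponentially in $r$. This answers the question of \cite{LRB26} for this class, in all dimensions and on expanders. Without the field, the error is $\mathcal O(\log r/r)$.

\paragraph{A sharp threshold.}
Consider a single swap-symmetric two-qubit interaction with no one-body terms. Theorem~\ref{thm:threshold} shows that either it is Lee--Yang after a rotation, or the worst-case error per unit weight stays above a positive constant at every level. For $-XX-YY+\Delta ZZ$, the hierarchy thus converges uniformly exactly when $\Delta\le1$. The endpoint is equivalent to the EPR interaction, where Marwaha and Sud \cite{MS26} locate a transition in computational complexity.

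\paragraph{Methods.}
Truncating the Taylor series of a zero-free partition function is Barvinok's method \cite{Bar16,PR17}. Its use to prove spatial decay goes back at least to \cite{PL74}; see also \cite{Gam23,Reg23}. It has been applied to quantum Lee--Yang models in \cite{HMS20,WBGL26}, and some of these models have efficient Monte Carlo algorithms \cite{BG17}. Such algorithms estimate the true energy, but do not constrain marginals that come from no global state. Our contribution is to turn the absence of zeros into operator inequalities that all locally consistent marginals obey. We do so by combining it with Barta's inequality \cite{Bar37} and, for general weights, with a random product formula in the spirit of \cite{Cam19}.

\subsection{Organisation}

Section~\ref{sec:framework} defines the relaxations and recalls two classical lemmas. Section~\ref{sec:results} states the three theorems and explains the ideas behind them. Section~\ref{sec:discussion} lists open problems. The proofs are in Appendix~\ref{app:proofs}.

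\section{Locally consistent marginals and Lee--Yang Hamiltonians}\label{sec:framework}

\subsection{Marginal sets}

Let $V$ be a set of $n$ qubits. The interaction graph of $H$ joins two qubits if some term acts on both, and distances refer to this graph. A \emph{cluster family} $\mathcal C$ is a collection of subsets of $V$ such that each term is supported in one of them.

\begin{definition}
The set $\mathbb L^{\mathcal C}$ consists of the families $\mu=(\mu_S)_{S\in\mathcal C}$ of density matrices such that $\mu_S$ and $\mu_{S'}$ have the same marginal on $S\cap S'$ for all $S,S'\in\mathcal C$.
\end{definition}

Such a family assigns an unambiguous expectation to each Pauli string supported in a cluster. We extend this assignment linearly and denote it again by $\mu$. Then $\mu(\id)=1$, and $\mu(B)\le\mu(B')$ whenever $B\preceq B'$ and both operators are supported in the same cluster. The value of the relaxation is the minimum of $\mu(H)$ over $\mathbb L^{\mathcal C}$, which is at most $E_0$. We use two cluster families:
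\begin{itemize}
\item all sets of at most $t$ qubits, with value $f_t^*$;
\item all balls of radius $r$, with value $g_r^*$.
\end{itemize}
These are the hierarchy $\mathbb L_t$ and a geometrically local hierarchy in the sense of \cite{LRB26}. Both values are unchanged by on-site unitaries.

We label the joint eigenvectors of the $Z_v$ by $\sigma\in\{\pm1\}^V$, and write $\psi(\sigma)=\langle\sigma|\psi\rangle$. The configuration $\sigma^v$ is $\sigma$ with spin $v$ flipped. For a function $F$ of $\sigma$, the corresponding diagonal operator is $F(Z)$.

\subsection{Positivity and zeros}

Each $A_\alpha$ in \eqref{eq:H} has norm at most $3$. Its off-diagonal entries in the $Z$ basis are non-negative, since they belong to $\{0,1,1\pm a\}$. Such operators are dominated by diagonal ones.

\begin{lemma}[Barta's inequality \cite{Bar37}]\label{lem:barta}
Let $B$ be real symmetric with non-negative off-diagonal entries, and let $\psi$ have positive entries. Then $B\preceq F(Z)$, where $F(\sigma)=(B\psi)(\sigma)/\psi(\sigma)$.
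\end{lemma}

\begin{proof}
For any $\phi$,
\[
\bra\phi F(Z)-B\ket\phi=\frac12\sum_{\sigma,\tau}B_{\sigma\tau}\,\psi(\sigma)\psi(\tau)\left|\frac{\phi(\sigma)}{\psi(\sigma)}-\frac{\phi(\tau)}{\psi(\tau)}\right|^2\ge0.\qedhere
\]
\end{proof}

Let $\ket\pm$ be the eigenvectors of $X$. To a vector $\psi$ we associate the multi-affine polynomial
\[
p_\psi(z)=\Big(\bigotimes_{v\in V}\big(\bra++z_v\bra-\big)\Big)\ket\psi,\qquad\text{so that}\qquad p_\psi(\sigma)=2^{n/2}\psi(\sigma).
\]

\begin{definition}
A vector $\psi$ is \emph{Lee--Yang} if $p_\psi(z)\neq0$ whenever $|z_v|<1$ for all $v$.
\end{definition}

An example is $\ket{+^n}=\ket+^{\otimes n}$. Write $p_\psi=p_0+z_vp_1$, where $p_0,p_1$ do not involve $z_v$. If $\psi$ is Lee--Yang, then $p_0\ne0$ and $|p_1|\le|p_0|$ in the open polydisc. Changing the sign of $z_v$ therefore multiplies $p_\psi(z)$ by
\begin{equation}\label{eq:flip}
\frac{1-\gamma}{1+\gamma},\qquad\text{where }\gamma=z_v\frac{p_1}{p_0}\text{ satisfies }|\gamma|\le|z_v|.
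\end{equation}
Define the one-qubit operator $D_x=\ket+\bra++x\ket-\bra-$.

\begin{lemma}[Asano; Suzuki and Fisher \cite{Asa70,SF71}]\label{lem:LY}
Let $H$ be as in \eqref{eq:H}, and let $\beta\ge0$, $\re\lambda\ge0$ and $|x|\le1$. Then $\exp(-\beta(H-\lambda\sum_vX_v))$, and $D_x$ acting on any qubit, map Lee--Yang vectors to Lee--Yang vectors.
\end{lemma}

We include a short proof in Appendix~\ref{app:LY}.

\section{Convergence of the relaxations}\label{sec:results}

Applied to a positive ground state, Lemma~\ref{lem:barta} bounds each $J_\alpha A_\alpha$ by a diagonal operator, and these operators sum to $-E_0\id$. They act on all qubits, so $\mu$ cannot be evaluated on them. Replacing them by local approximations is not enough either. The sum would then be only nearly constant, and a bound that holds for every spin configuration need not hold for $\mu$. Both of our convergence proofs therefore use a power series whose coefficients are local and obey an \emph{exact} linear identity.

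\subsection{Arbitrary weighted graphs}

\begin{theorem}\label{thm:weighted}
Let $H$ be a Lee--Yang Hamiltonian as in \eqref{eq:H}, on any number of qubits. For all integers $k\ge2$ and $t\ge3^k$,
\[
0\le E_0-f_t^*\le640\,W\sqrt{\frac{\log k}{k}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:weighted}. A vertex of large degree has no small neighbourhood, so we look for locality in space-time instead. We replace the ground state by the output of a long circuit of gates $e^{\delta A_\alpha}$, drawn at random with probabilities $J_\alpha/W$. Whatever the interaction graph, each gate has at most four neighbours in the circuit. We also damp the wires by $D_x$, with $x$ close to one.

By Lemma~\ref{lem:LY}, the logarithm of each output amplitude is analytic for $|x|<1$. When a gate is added, its Taylor polynomial of degree $k$ changes by a function of at most $3^k$ spins. Lemma~\ref{lem:barta} and the operator monotonicity of the logarithm show that this function dominates $\delta A_\alpha$, up to a small error. The changes telescope exactly, and Jensen's inequality compares their sum with $E_0$.

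\begin{corollary}\label{cor:epr}
Let $\mathrm{OPT}$ be the largest eigenvalue of $\sum_ew_e\Pi_e$, where the $w_e>0$ are edge weights and either
\begin{enumerate}
\item $\Pi_e$ projects onto $(\ket{00}+\ket{11})/\sqrt2$ and the graph is arbitrary (the EPR problem), or
\item $\Pi_e$ projects onto the singlet and the graph is bipartite (bipartite Quantum Max-Cut).
\end{enumerate}
For $0<\epsilon\le1/2$ and some $t=2^{\mathcal O(\epsilon^{-2}\log(1/\epsilon))}$ depending only on $\epsilon$, the maximum of $\mu(\sum_ew_e\Pi_e)$ over $\mathbb L_t$ lies between $\mathrm{OPT}$ and $(1+\epsilon)\mathrm{OPT}$. The same holds for level $t$ of the quantum Lasserre hierarchy.
\end{corollary}

\begin{proof}
In the first case $\Pi_e=(\id+XX-YY+ZZ)/4$. The second reduces to the first by conjugating one side of the bipartition with $Y$. Theorem~\ref{thm:weighted} applies with $W=\sum_ew_e/4$, and the state $\ket{+^n}$ shows that $\mathrm{OPT}\ge2W$. A Lasserre solution whose moment matrix is indexed by the Pauli strings of weight at most $t$ is positive on every set of $t$ qubits, so it defines a point of $\mathbb L_t$.
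\end{proof}

\subsection{Exponential convergence of the geometrically local hierarchy}

On a graph of bounded degree, the relaxation with balls of fixed radius has size linear in $n$. It is the kind of program for which the message passing algorithms of \cite{LRB26} were designed. We normalise the coupling per site by requiring
\begin{equation}\label{eq:norm}
\sum_{\alpha\ni v}J_\alpha\le1\qquad\text{for every }v,
\end{equation}
where $\alpha\ni v$ means that $A_\alpha$ acts on $v$. Set $H(\lambda)=H-\lambda\sum_vX_v$.

\begin{theorem}\label{thm:balls}
There is an absolute constant $C$ such that the following holds for every Lee--Yang Hamiltonian $H$ satisfying \eqref{eq:norm} and every integer $r\ge2$. For the Hamiltonian $H(b)$ with $0<b\le1$,
\[
0\le\frac{E_0-g_r^*}{n}\le C\,b^{-3}e^{-br/1500}.
\]
For $H$ itself, $0\le(E_0-g_r^*)/n\le C\log r/r$.
\end{theorem}

The field $b$ may be arbitrarily small compared with the couplings, and fields larger than one are covered by rescaling. For the bipartite Heisenberg antiferromagnet, $b$ is a staggered field.

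The proof, in Appendix~\ref{app:balls}, uses the true ground state of $H(\lambda)$. Ratios of its amplitudes are analytic for $\re\lambda>0$ by Lemma~\ref{lem:LY}, and for large $|\lambda|$ by perturbation theory. We map the union of these regions onto a disc, sending $\lambda=\infty$ to the centre. The Taylor coefficients at the centre are local, and the series converges geometrically at every $\lambda>0$.

The proof also gives a distributed procedure. Each site reads the terms within distance $r$ and evaluates the truncated series \eqref{eq:P} for its own terms at $\sigma=(1,\dots,1)$. For $H(b)$, these numbers sum to $-E_0$ within the stated error. No optimisation is needed, and no bound on the optimal messages is assumed.

\subsection{A sharp threshold}

Up to an additive constant, a swap-symmetric two-qubit interaction without one-body terms has the form
\[
h=-\sum_{P,Q\in\{X,Y,Z\}}M_{PQ}\,P\otimes Q,
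\]
with $M$ real symmetric. Let $m_1\ge m_2\ge m_3$ be the eigenvalues of $M$. Define $\mathrm{gap}_t(h)$ as the supremum of $(E_0-f_t^*)/\sum_ew_e$ over the Hamiltonians $\sum_ew_eh_e$ on finite graphs with positive weights.

\begin{theorem}\label{thm:threshold}
If $m_1+m_3\ge0$, then $\mathrm{gap}_t(h)\to0$ as $t\to\infty$. If $m_1+m_3<0$, then for every $t\ge2$,
\[
\mathrm{gap}_t(h)\ge|m_3|-\max(m_1,0)>0.
\]
Half of this gap is already attained on unweighted regular graphs whose degree depends only on $h$.
\end{theorem}

The first case is the one in which some coupling of largest modulus is ferromagnetic, and it follows from Theorem~\ref{thm:weighted}. In the second case we adapt the classical Max-Cut examples of \cite{FK07,CMM09}. On an expander of large girth, local marginals can satisfy almost every antiferromagnetic bond, while no global state comes close. The proof is in Appendix~\ref{app:threshold}.

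\section{Discussion and future work}\label{sec:discussion}

We have shown that local marginals determine the energy of Lee--Yang Hamiltonians on all graphs, and that for a single symmetric two-qubit interaction without one-body terms no other case behaves this way. Several questions remain.

First, the rate in Theorem~\ref{thm:weighted} is slow, and we have not optimised its constants. We do not know whether a level polynomial in $1/\epsilon$ suffices, either here or for the Lasserre hierarchy.

Second, Lemma~\ref{lem:barta} needs non-negative matrix entries. The circle theorem also covers Hamiltonians with complex entries in our basis, such as those with both $Y$ and $Z$ fields. Our argument does not apply to them.

Finally, Theorem~\ref{thm:threshold} treats one interaction at a time. A classification of the sets of qudit interactions for which the hierarchy converges would be the quantum counterpart of \cite{TZ16}.

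\appendix
\section{Proofs of theorems}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:LY}}\label{app:LY}

The operator $D_x$ replaces $z_v$ by $xz_v$, so it preserves Lee--Yang vectors. This also covers $X=D_{-1}$, and $e^{sX}=e^sD_{e^{-2s}}$ for $\re s\ge0$.

By Hurwitz's theorem, a non-zero limit of Lee--Yang vectors is Lee--Yang. Every coupling in \eqref{eq:H} is a convex combination of the four with $a,c\in\{\pm1\}$, and conjugation by $X_u$ sends $(a,c)$ to $(-a,-c)$. By the Lie--Trotter formula, it therefore suffices to treat $K=e^{\theta Z}$ with $\theta$ real, and $K=e^{\theta A}$ with $\theta\ge0$ and $(a,c)=(1,1)$ or $(-1,1)$.

Define the \emph{symbol} of $K$ by applying $\bra++z_v\bra-$ on the left and $\ket++y_v\ket-$ on the right, for each qubit of $K$. We check that it has no zeros when all variables lie in the open unit disc.

For $e^{\theta Z}$, twice the symbol is $e^\theta(1+z)(1+y)+e^{-\theta}(1-z)(1-y)$. The numbers $(1+z)/(1-z)$ and $(1+y)/(1-y)$ have positive real parts. Their product is thus not a negative real number, and the symbol is non-zero.

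For $(a,c)=(1,1)$, the operator $K$ is proportional to $\id+s\,\mathrm{SWAP}$ with $s\ge0$. Its symbol is proportional to
\begin{equation}\label{eq:symbol}
(1+z_1y_1)(1+z_2y_2)+s(1+z_1y_2)(1+z_2y_1)=(1+z_1y_2)(1+z_2y_2)\big[m(z_1)+s\,m(z_2)\big],
\end{equation}
where $m(z)=(1+zy_1)/(1+zy_2)$. The image of the unit disc under $m$ is a disc or a point, and does not contain $0$. By convexity, \eqref{eq:symbol} is non-zero.

For $(a,c)=(-1,1)$, the operator $K$ is proportional to $\id+s(\ket{{+}{+}}+\ket{{-}{-}})(\bra{{+}{+}}+\bra{{-}{-}})$ with $s\ge0$. Its symbol is \eqref{eq:symbol} with $z_2$ and $y_2$ exchanged, so it is non-zero as well.

It remains to apply $K$ to a Lee--Yang vector $\psi$. Suppose that $c_0+c_1y+c_2y'+c_3yy'$ has no zeros for $|y|,|y'|<1$. Setting $y=y'$ and taking the product of the roots gives $|c_3|\le|c_0|$. Since $c_0\neq0$, we have $c_0+xc_3\ne0$ for $|x|<1$. Multiply the symbol of $K$ by $p_\psi$, in separate variables, and perform this contraction for each qubit of $K$. The result is the polynomial of $KD_x\psi$, with $D_x$ acting on each of those qubits. This vector is therefore Lee--Yang. Letting $x\to1$ and using $K\psi\ne0$ completes the proof. \qed

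\subsection{Proof of Theorem~\ref{thm:weighted}}\label{app:weighted}

Set $\delta=\sqrt{6\log k/k}$. We prove that $E_0-f_t^*\le261\,\delta W$, which implies the theorem. The difference is always at most $6W$, so we may assume $\delta\le1/10$.

\subsubsection{A damped circuit}

Let $D_x^\alpha$ denote $D_x$ applied to each qubit of $A_\alpha$, and define
\[
N_\alpha(x)=D_x^\alpha\,e^{\delta A_\alpha}D_x^\alpha .
\]
Fix a sequence of terms $\alpha_1,\dots,\alpha_m$. Put $\psi_0=\ket{+^n}$ and $\psi_i=N_{\alpha_i}(x)\psi_{i-1}$. By induction,
\[
\psi_i=D_x^{\otimes n}\phi_i,\qquad\text{where }\phi_0=\ket{+^n}\text{ and }\phi_i=e^{\delta A_{\alpha_i}}D_{x^2}^{\alpha_i}\phi_{i-1}.
\]
For $|x|<1$, each $\phi_i$ is Lee--Yang by Lemma~\ref{lem:LY}. Hence $p_{\psi_i}(\sigma)=p_{\phi_i}(x\sigma)$ is non-zero for every $\sigma$, and \eqref{eq:flip} gives
\begin{equation}\label{eq:ratio}
\re\frac{\psi_i(\sigma^v)}{\psi_i(\sigma)}>0,\qquad\left|\frac{\psi_i(\sigma^v)}{\psi_i(\sigma)}\right|\le\frac2{1-|x|}.
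\end{equation}

For real $0<x<1$, the operator $D_x=\frac{1+x}2\id+\frac{1-x}2X$ is positive definite with non-negative entries. The same is true of $N_\alpha(x)$, so $\psi_i$ has positive entries. At $x=0$, the value $p_{\psi_i}(\sigma)$ is positive and independent of $\sigma$.

Let $S_i(\sigma;x)=\log p_{\psi_i}(\sigma)$, with the branch that is real at $x=0$. It is holomorphic for $|x|<1$, with real Taylor coefficients, and $S_0=0$. Write
\[
L_i(\sigma;x)=S_i(\sigma;x)-S_{i-1}(\sigma;x)=\sum_{j\ge0}L_{i,j}(\sigma)\,x^j.
\]

\begin{lemma}\label{lem:circuit}
For every sequence of terms, the following hold.
\begin{enumerate}
\item $|L_{i,j}(\sigma)|\le30j$ for all $j\ge1$.
\item Each Taylor coefficient of $S_m(\sigma^v;x)-S_m(\sigma;x)$ has modulus at most $\pi$, and the constant term is zero.
\item For each $i$ there is a set $V_i$ of at most $3^k$ qubits, containing those of $A_{\alpha_i}$, such that $L_{i,0},\dots,L_{i,k}$ depend only on the spins in $V_i$.
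\end{enumerate}
\end{lemma}

\begin{proof}
We use Carath\'eodory's inequality. If $F=\sum_jF_jx^j$ is holomorphic near $|x|\le\rho$ and $\re F\le\re F(0)+R$ there, then $|F_j|\le2R\rho^{-j}$ for $j\ge1$.

(1) We have $e^{L_i}=\sum_\tau(N_{\alpha_i})_{\sigma\tau}\,\psi_{i-1}(\tau)/\psi_{i-1}(\sigma)$. At most four $\tau$ contribute, each differing from $\sigma$ in at most two spins. Since $\|N_\alpha\|\le e^{3\delta}$, the bound \eqref{eq:ratio} gives $|e^{L_i}|\le8e^{3\delta}(1-|x|)^{-2}$. Also $L_i(\sigma;0)=\log\bra{+^n}e^{\delta A_{\alpha_i}}\ket{+^n}\ge-3\delta$. Taking $\rho=j/(j+1)$ yields
\[
|L_{i,j}|\le2e\,\big(3+2\log(j+1)\big)\le30j.
\]

(2) The difference vanishes at $x=0$. By \eqref{eq:ratio}, its imaginary part lies in $(-\pi/2,\pi/2)$. Apply Carath\'eodory's inequality to $\sqrt{-1}$ times the difference, and let $\rho\to1$.

(3) Consider the circuit formed by the gates $e^{\delta A_{\alpha_1}},\dots,e^{\delta A_{\alpha_i}}$, with input $\ket{+^n}$. From each qubit of each gate there leaves a \emph{wire}. It is internal if it ends at the next gate on that qubit, and an output wire if there is no such gate. Give each wire $\ell$ a variable $y_\ell$. Insert $D_{y_\ell}$ on internal wires, and apply $\bra++y_\ell\bra-$ to output wires. This defines a polynomial $Q_i(y)$ with $Q_i(0)>0$. We recover $p_{\psi_i}(\sigma)$ by setting $y_\ell=x^2$ on internal wires and $y_\ell=x\sigma_v$ on the output wire of qubit $v$.

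Define $Q_{i-1}$ in the same way. Use the same variables, except on the wires entering gate $i$, which are output wires for $Q_{i-1}$ and receive new variables.

Take a monomial that occurs in the power series $\log Q_i-\log Q_{i-1}$, and set to zero the variables of all wires that it does not involve. Each such internal wire then carries $D_0=\ket+\bra+$ and is cut. Both polynomials factorise over the connected components of the graph formed by the gates and the remaining wires. The components that do not contain gate $i$ give identical factors, which cancel. Thus all wires of the monomial lie in the component of gate $i$.

After substitution, each variable is of order $x$ or $x^2$. A monomial contributing to $L_{i,j}$ with $j\le k$ therefore involves at most $k$ wires. Any spin on which it depends belongs to a gate within distance $k-1$ of gate $i$ in the circuit. Gate $i$ has at most two neighbours and every other gate has at most four, so there are at most $3^{k-1}$ such gates. Let $V_i$ be the set of qubits on which they act.
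\end{proof}

\subsubsection{Local operator inequalities}

From now on, fix $x=1-\delta^2$. Let $P_i(\sigma)=\sum_{j\le k}L_{i,j}(\sigma)x^j$. By Lemma~\ref{lem:circuit}(1) and the choice of $\delta$,
\begin{equation}\label{eq:tail}
|L_i-P_i|\le30\,e^{-k\delta^2/2}\sum_{j\ge1}je^{-j\delta^2/2}\le120\,k^{-3}\delta^{-4}\le120\,\delta^2 .
\end{equation}

Since $\|\id-D_x^\alpha\|\le2\delta^2$, we have $\|N_\alpha-e^{\delta A_\alpha}\|\le4e^{3\delta}\delta^2$. Together with $\|A_\alpha\|\le3$ and $\delta\le1/10$, this gives
\begin{equation}\label{eq:N}
N_\alpha\succeq(1-8\delta^2)\,e^{\delta A_\alpha},\qquad\|N_\alpha-\id-\delta A_\alpha\|\le12\,\delta^2 .
\end{equation}

Lemma~\ref{lem:barta}, applied to $N_{\alpha_i}$ and $\psi_{i-1}$, shows that $N_{\alpha_i}\preceq e^{L_i(Z)}$. The logarithm is operator monotone, and $\log(1-8\delta^2)\ge-9\delta^2$. Using \eqref{eq:tail} and \eqref{eq:N}, we obtain
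\begin{equation}\label{eq:local}
\delta A_{\alpha_i}\preceq L_i(Z)+9\delta^2\id\preceq P_i(Z)+129\,\delta^2\id .
\end{equation}
The two outer operators are supported on $V_i$, which has at most $t$ qubits. Every $\mu\in\mathbb L_t$ therefore respects the inequality between them.

\subsubsection{Telescoping}

The sum $T=\sum_{i=1}^mP_i$ is the Taylor polynomial of $S_m$ of degree $k$, evaluated at $x$. Fix a configuration $\sigma_0$. By Lemma~\ref{lem:circuit}(2), $|T(\sigma)-T(\sigma_0)|\le\pi kn$ for all $\sigma$.

Expand $T(Z)-T(\sigma_0)\id$ in products of the $Z_v$. There are at most $2^n$ products, each has a coefficient of modulus at most $\pi kn$, and only products of at most $t$ factors occur. Each of these has expectation in $[-1,1]$ under $\mu$. Hence, by \eqref{eq:tail},
\[
\mu(T(Z))\le T(\sigma_0)+2^n\pi kn\le S_m(\sigma_0;x)+120\,m\delta^2+2^n\pi kn .
\]
The last term does not depend on $m$ or on the sequence. Summing \eqref{eq:local} over $i$ gives
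\begin{equation}\label{eq:sum}
\delta\sum_{i=1}^m\mu(A_{\alpha_i})\le S_m(\sigma_0;x)+249\,m\delta^2+2^n\pi kn .
\end{equation}

Now draw the $\alpha_i$ independently, with probabilities $J_\alpha/W$. The left side of \eqref{eq:sum} has mean $-m\delta\,\mu(H)/W$. Let $\bar N=\sum_\alpha(J_\alpha/W)N_\alpha$. By \eqref{eq:N},
\[
0\preceq\bar N\preceq(1-\delta E_0/W+12\delta^2)\,\id .
\]
Jensen's inequality then gives
\[
\mathbb E\,S_m(\sigma_0;x)\le\log\big(2^{n/2}\bra{\sigma_0}\bar N^m\ket{+^n}\big)\le n+m\,(-\delta E_0/W+12\delta^2).
\]
Take the mean of \eqref{eq:sum}, divide by $m\delta/W$, and let $m\to\infty$. We find $E_0-\mu(H)\le261\,\delta W$ for every $\mu\in\mathbb L_t$. \qed

\subsection{Proof of Theorem~\ref{thm:balls}}\label{app:balls}

For real $\lambda>0$, the off-diagonal part of $-H(\lambda)$ is non-negative and irreducible. By the Perron--Frobenius theorem, $H(\lambda)$ has a unique ground state $\psi_\lambda$, which we may take to have positive entries. Define
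\[
q_v(\sigma;\lambda)=\frac{\psi_\lambda(\sigma^v)}{\psi_\lambda(\sigma)},\qquad
\Omega=\{\re\lambda>0\}\cup\{|\lambda|>250\}\cup\{\infty\}.
\]

\subsubsection{Analytic continuation of the amplitude ratios}

\begin{lemma}\label{lem:continuation}
Each $q_v(\sigma;\cdot)$ extends to a holomorphic function on $\Omega$, with positive real part and value $1$ at $\infty$. The coefficient of $\lambda^{-j}$ in its expansion at $\infty$ depends only on the spins and terms within distance $j$ of $v$.
\end{lemma}

\begin{proof}
\emph{The half-plane.} For $\re\lambda>0$ and an integer $\ell\ge2$, the vector $e^{-\ell H(\lambda)}\ket{+^n}$ is Lee--Yang. Let $\gamma_\ell(\lambda)$ be the quantity $\gamma$ in \eqref{eq:flip} for this vector, at the point $z=(1-1/\ell)\sigma$. It is holomorphic in $\lambda$ and bounded by one. For real $\lambda>0$, it converges to $(1-q_v)/(1+q_v)\in(-1,1)$ as $\ell\to\infty$.

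By Vitali's theorem, $\gamma_\ell$ converges on the whole half-plane to a holomorphic function $\gamma$. By the maximum principle, $|\gamma|<1$. Thus $(1-\gamma)/(1+\gamma)$ extends $q_v$ and has positive real part.

\emph{Large fields.} We use the ansatz of Kirkwood and Thomas \cite{KT83}, in the form developed in \cite{Yar04,BDL08}. For $U\subseteq V$, let $a_U^\dagger=\prod_{v\in U}(\ket-\bra+)_v$ and $\ket U=a_U^\dagger\ket{+^n}$. These operators commute and, for $U\neq\emptyset$, square to zero. Up to a shift and a rescaling, $H(\lambda)$ equals $\mathcal N+sH$, where $s=1/(2\lambda)$ and $\mathcal N\ket U=|U|\ket U$.

Let $K=\sum_{U\ne\emptyset}c_Ua_U^\dagger$. Since $e^{-K}\mathcal Ne^K=\mathcal N+\sum_U|U|c_Ua_U^\dagger$, the vector $e^K\ket{+^n}$ is an eigenvector of $\mathcal N+sH$ if
\begin{equation}\label{eq:KT}
c_U=\Phi_s(c)_U:=\frac{s}{|U|}\sum_\alpha J_\alpha\bra Ue^{-K_\alpha}A_\alpha e^{K_\alpha}\ket{+^n}\qquad\text{for all }U\ne\emptyset.
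\end{equation}
Here $K_\alpha$ is the part of $K$ whose sets meet the support of $A_\alpha$; the rest of $K$ commutes with $A_\alpha$. Define
\[
\|c\|=\max_v\sum_{U\ni v}|U|\,2^{|U|}|c_U|,
\]
and suppose that $\|c\|\le1/2$. Give vectors the norm $\sum_U2^{|U|}|\langle U|\phi\rangle|$. In the induced operator norm, $a_U^\dagger$ has norm at most $2^{|U|}$. By the Cauchy--Schwarz inequality, $A_\alpha$ has norm at most $3\sqrt{1+4+4+16}=15$. The norms of the summands of $K_\alpha$ add up to at most $2\|c\|\le1$.

Fix $v$, and consider the components of $e^{-K_\alpha}A_\alpha e^{K_\alpha}\ket{+^n}$ with $U\ni v$. If $\alpha\ni v$, their total norm is at most $15e^2$. Otherwise, at least one factor in the expansion of the two exponentials must contain $v$. Their total norm is then at most $30e^2\xi_\alpha$, where $\xi_\alpha$ is the sum of $2^{|U|}|c_U|$ over the sets that contain $v$ and meet the support of $A_\alpha$. By \eqref{eq:norm}, $\sum_\alpha J_\alpha\xi_\alpha\le\|c\|\le1/2$. Altogether,
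\[
\|\Phi_s(c)\|\le30e^2|s|\le\tfrac12\qquad\text{for }|s|<1/500.
\]

Iterate $\Phi_s$ from $c=0$. The iterates are polynomials in $s$, bounded by $1/2$ on this disc, and the $j$th and $(j+1)$st agree to order $s^j$. They therefore converge to a holomorphic solution $c(s)$ of \eqref{eq:KT}, with $\|c(s)\|\le1/2$ and $c(0)=0$. For sufficiently small real $s>0$, the resulting eigenvector is the ground state, by continuity.

Its polynomial is $R_V(z)$, where $R_S(z)$ is the sum of $\prod_Uc_Uz^U$ over all families of disjoint non-empty subsets of $S$. We bound ratios of these sums by the induction of \cite{GK71}. For $v\in S$,
\[
R_S=R_{S\setminus v}+z_v\sum_{v\in U\subseteq S}c_U\,z^{U\setminus v}R_{S\setminus U}.
\]
Let $|z_u|\le1$ for all $u$. We claim that $R_S=R_{S\setminus v}(1+z_v\chi)\ne0$, with $\chi$ independent of $z_v$ and $|\chi|\le1/4$. If this holds for smaller sets, then $|R_{S\setminus U}/R_{S\setminus v}|\le2^{|U|-1}$, and so $|\chi|\le\|c\|/2\le1/4$. This proves the claim.

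Taking $S=V$ and $z=\sigma$ shows that the amplitude ratio is holomorphic for $|\lambda|>250$, has positive real part, and equals $1$ at $\infty$. It agrees with the first extension for large real $\lambda$, and hence on the connected overlap of the two regions.

\emph{Locality.} Give each term its own coupling $s_\alpha$ in place of $s$. Near zero, the eigenvector that continues $\ket{+^n}$ is holomorphic in these couplings. Take a monomial of degree $j$ in the expansion of $q_v$, and set all couplings outside it to zero. The eigenvector is then a tensor product over the connected components of the remaining terms, and $q_v$ involves only the component of $v$. This component has at most $j$ terms, so it lies within distance $j$ of $v$.
\end{proof}

\subsubsection{Truncation and the hierarchy bound}

The complement of $\Omega$ in the Riemann sphere is a closed half-disc. Hence there is a conformal bijection $\zeta\mapsto\lambda(\zeta)$ from the unit disc onto $\Omega$, with a simple pole at $\zeta=0$. The boundary of $\Omega$ lies in $\{|\lambda|\le250\}$, so the maximum principle gives $|\zeta\lambda(\zeta)|\le250$. By Lemma~\ref{lem:continuation} and the Schwarz lemma, $|q_v|\le2/(1-|\zeta|)$.

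Let $\zeta_0$ be the point with $\lambda(\zeta_0)=b$. The function $-\log|\zeta(\lambda)|$ is positive and harmonic for $\re\lambda>0$, and is at least $\log2$ at $\lambda=500$. Harnack's inequality for the half-plane gives
\begin{equation}\label{eq:zeta}
|\zeta_0|\le2^{-b/500}\le e^{-b/750}.
\end{equation}

Write $-H(\lambda)=\sum_\alpha B_\alpha$. The terms are the $J_\alpha A_\alpha$, together with the $n$ operators $\lambda X_v$, for which we set $J_\alpha=1$. The total weight is at most $2n$. For real $\lambda>0$, let
\[
F_\alpha(\sigma)=\frac{(B_\alpha\psi_\lambda)(\sigma)}{\psi_\lambda(\sigma)}.
\]
Each $F_\alpha$ is a linear combination of products of at most two ratios $q_u$, with $u$ in the support of $B_\alpha$. It therefore extends to the punctured disc, where $|\zeta F_\alpha|\le500J_\alpha(1-|\zeta|)^{-2}$. Cauchy's estimate on the circle $|\zeta|=1-1/(j+2)$ gives
\[
F_\alpha=\sum_{j\ge-1}F_{\alpha,j}(\sigma)\,\zeta^j,\qquad|F_{\alpha,j}(\sigma)|\le500e\,J_\alpha(j+2)^2\quad(j\ge0).
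\]
Define
\begin{equation}\label{eq:P}
P_\alpha(\sigma)=\re\sum_{j=-1}^{r-1}F_{\alpha,j}(\sigma)\,\zeta_0^j .
\end{equation}
These functions have three properties.

\begin{enumerate}
\item \emph{They are local.} The function $1/\lambda$ has a simple zero at $\zeta=0$. By Lemma~\ref{lem:continuation}, $P_\alpha$ depends only on the spins and terms in the ball of radius $r$ around any one qubit of $B_\alpha$.

\item \emph{They are accurate.} By \eqref{eq:zeta}, at $\lambda=b$ we have $|F_\alpha-P_\alpha|\le J_\alpha\eta$ for all $\sigma$, where
\[
\eta=500e\sum_{j\ge r}(j+2)^2e^{-bj/750}\le C'b^{-3}e^{-br/1500}
\]
for an absolute constant $C'$.

\item \emph{Their sum is constant.} For real $\lambda>0$, the sum $\sum_\alpha F_\alpha(\sigma)$ is minus the ground state energy, and does not depend on $\sigma$. By the identity theorem, neither does any of its Laurent coefficients. So $\sum_\alpha P_\alpha$ equals a constant $\kappa$, and $|\kappa+E_0|\le2n\eta$ by property 2.
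\end{enumerate}

At $\lambda=b$, Lemma~\ref{lem:barta} and property 2 give $B_\alpha\preceq P_\alpha(Z)+J_\alpha\eta\id$. By property 1, both sides are supported in one ball. Every consistent family $\mu$ on the balls thus satisfies
\[
-\mu(H(b))\le\mu\Big(\sum_\alpha P_\alpha(Z)\Big)+2n\eta=\kappa+2n\eta\le-E_0+4n\eta .
\]
This proves the first bound.

Removing the field changes each of $E_0$ and $g_r^*$ by at most $bn$. If $6000\log r/r\le1$, we take this value for $b$ and obtain the second bound. The remaining values of $r$ are covered by the trivial bound $E_0-g_r^*\le6n$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Applying the same unitary to every qubit, we may assume that $h=-(m_1XX+m_2YY+m_3ZZ)$. If $m_1+m_3\ge0$, then $|m_2|,|m_3|\le m_1$, and Theorem~\ref{thm:weighted} applies with $W=m_1\sum_ew_e$.

Suppose instead that $m_1+m_3<0$. Then $m_3<0$ and $|m_1|,|m_2|\le|m_3|$. Put $m_+=\max(m_1,0)$, which is less than $|m_3|$. For every prime $p\equiv1\pmod4$, there are $(p+1)$-regular graphs of arbitrarily large girth on which the adjacency matrix has norm at most $2\sqrt p$ on the vectors orthogonal to the constants \cite{LPS88}. Let $G=(V,E)$ be such a graph, with unit weights.

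\paragraph{The ground state energy.}
For a fixed $P\in\{X,Y,Z\}$, the operators $P_v$ commute. Working in their joint eigenbasis and using the spectral bound,
\[
\Big\|\sum_{uv\in E}P_uP_v-\frac{p+1}{2n}\Big(\sum_vP_v\Big)^2\Big\|\le\sqrt p\,n .
\]
The total spin satisfies $\sum_P(\sum_vP_v)^2\preceq n(n+2)\id$. Since $|E|=(p+1)n/2$, it follows that
\begin{equation}\label{eq:true}
\frac{E_0}{|E|}\ge-m_+\Big(1+\frac2n\Big)-\frac{6|m_3|}{\sqrt p}.
\end{equation}

\paragraph{The relaxation.}
Fix $0<\theta<1$ and $t\ge2$. Choose an integer $\ell\ge1$ with $t\theta^\ell\le1-\theta$, and take $G$ of girth greater than $4t\ell$. Define
\[
K_{uv}=(-\theta)^{\dist(u,v)},\qquad\Sigma=\theta K+(1-\theta)\id .
\]
We claim that the restriction of $\Sigma$ to any set $S$ of at most $t$ vertices is positive semidefinite.

Join two vertices of $S$ if their distance is at most $\ell$, and split $S$ into the resulting components. Each component lies in a ball of radius $t\ell$, which is a tree with the same distances as in $G$. On a tree, $K$ is the correlation matrix of a $\pm1$-valued Markov chain, so it is positive semidefinite. The entries of $K$ between different components form a matrix of norm at most $t\theta^\ell\le1-\theta$. This proves the claim.

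Let $\mu_S$ be the diagonal density matrix given by the signs of a centred Gaussian vector with covariance $\Sigma|_S$. These density matrices agree on overlaps. On an edge, $\Sigma_{uv}=-\theta^2$, so $\mu(Z_uZ_v)=-\frac2\pi\arcsin\theta^2$, while $\mu(X_uX_v)=\mu(Y_uY_v)=0$. Hence
\begin{equation}\label{eq:relaxed}
\frac{f_t^*}{|E|}\le-|m_3|\,\frac2\pi\arcsin\theta^2 .
\end{equation}

Subtract \eqref{eq:relaxed} from \eqref{eq:true}, and let $n\to\infty$, $\theta\to1$ and $p\to\infty$. This gives $\mathrm{gap}_t(h)\ge|m_3|-m_+$. To obtain half of this value, $p$ and $\theta$ can be fixed in terms of $h$ alone. \qed

\end{document}
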